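# SURFACE APPROXIMATION AND NEAR-OPTIMAL SUBINTERPOLANTS IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the following data reduction problem: given a continuous piecewise linear function $f$ of two variables, keep few of its $n$ breakpoints and retriangulate them so that the new interpolant is close to $f$. The domain is a convex polygon, the breakpoints have integer coordinates between $0$ and $N$, and the error is the maximum over the whole domain. Suppose that some continuous piecewise linear function with $K$ triangles and freely placed vertices has error $E$. We prove that $O(K\log N)$ of the original breakpoints then suffice for error $5E$, and that this order cannot be improved in general. A greedy algorithm using $O(n^2)$ operations attains this size for all $K$ at once, with error $O(E\log n)$. A polynomial algorithm finds $O(k\log N)$ breakpoints whose error is at most 25 times that of the best $k$ breakpoints.

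**Keywords:** Approximation, terrain simplification, subinterpolant, triangulation.

## 1. Introduction

Triangulated surfaces are a standard representation of terrains and other functions of two variables. They often have far more vertices than an application needs. A common remedy is to discard most of the vertices and triangulate the rest. The resulting function is called a *subinterpolant*. It consists of original data only.

Dahl and Realfsen [5] studied subinterpolants in one variable, where the best one with a given number of breakpoints corresponds to a constrained shortest path. Their combinatorial algorithm deletes a cheapest set of pairwise nonadjacent breakpoints. They closed by proposing the problem in two variables, and suggested that their algorithms might lead to heuristics for it.

Methods for two variables are of two kinds. *Local methods* remove vertices and fill the holes [12], [6]. Removing a stable set of low-degree vertices in each round goes back to Kirkpatrick [8], and was applied to terrains by de Berg and Dobrindt [4]. These methods produce subinterpolants, but we know of no guarantee that compares them with the optimum on general data. Mirebeau and Cohen [11] proved asymptotic optimality of a greedy refinement method for smooth strictly convex functions.

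*Global methods* do have guarantees. Agarwal and Suri [2] showed that it is NP-hard to minimize the number $K$ of triangles for a given tolerance at the data points, and they found $O(K\log K)$ triangles in polynomial time. Agarwal and Desikan [1] gave a faster algorithm with a weaker bound. Bandyapadhyay, Bhowmick and Varadarajan [3] obtained $O(K)$ triangles in quasi-polynomial time. These algorithms respect the tolerance exactly, but they insert new vertices and control the error only at the data points.

In that setting new vertices can be indispensable. Give the value 0 to the corners of a triangle, and the value 1 to many points in convex position inside it. A bounded number of triangles reproduces these data exactly, whereas a subinterpolant is wrong at every point it omits.

In this paper we measure the maximum error over the whole domain, which is a convex polygon. For breakpoints in $\{0,\dots,N\}^2$ we obtain three results.

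(i) Every approximation with $K$ freely placed triangles can be replaced by a subinterpolant with $O(\varepsilon^{-1}K\log N)$ breakpoints and at most $4+\varepsilon$ times the error (Theorem 4.3). The order $K\log N$ is necessary for every constant error factor, when $K$ is large and $N\ge K^2$ (Proposition 5.1).

(ii) Repeatedly deleting cheap nonadjacent breakpoints is near-optimal at every compression rate. With $O(K\log N)$ breakpoints, its error is within a factor $O(\log n)$ of the best error for $K$ free triangles. Bounds of the form $aK^{-\alpha}$ on the best errors are matched up to a factor that depends only on $\alpha$ (Theorem 4.4).

(iii) A polynomial algorithm finds a subinterpolant with $O(k\log N)$ breakpoints and at most 25 times the error of the best subinterpolant with $k$ breakpoints (Theorem 4.5).

To our knowledge, these are the first approximation guarantees for subinterpolants of arbitrary triangulated terrains.

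Section 2 defines the problem. Section 3 contains the main geometric argument, which shows that most holes can be filled with almost no increase in error. The algorithms are analyzed in Section 4, and the lower bound is given in Section 5.

We use the following conventions. Triangulations are edge-to-edge. A polygon may have vertices with angle $\pi$. The maximum norm on a set $X$ is $\|\cdot\|_X$. Constants in $O(\cdot)$ are absolute, and we have not tried to make them small.

## 2. Approximation and the subinterpolant problem

Let $N\ge2$, and let $Z\subseteq\{0,\dots,N\}^2$ be a set of $n$ points, not all collinear. Put $\Omega=\operatorname{conv}Z$ and $\|\cdot\|=\|\cdot\|_\Omega$. The extreme points of $\Omega$ are its *corners*. A *$Z$-triangulation* is a triangulation of $\Omega$ whose vertices belong to $Z$.

We are given a triangulation $T_0$ with vertex set $Z$ and a continuous function $f$ that is affine on each of its triangles. For a $Z$-triangulation $T$, the *subinterpolant* $f_T$ is affine on each triangle of $T$ and agrees with $f$ at the vertices of $T$. These vertices are its *breakpoints*.

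The *surface approximation problem* (SAPX) is to minimize $\|f-f_T\|$ over all $Z$-triangulations with at most $k$ vertices. Here $k$ lies between the number of corners and $n$. The optimal value is denoted by $\mathrm{OPT}_k$.

We also use a stronger benchmark. For a continuous function $\varphi$ on $\Omega$, let
$$E_K(\varphi)=\inf_h\|\varphi-h\|,$$
where $h$ ranges over the continuous piecewise linear functions on arbitrary triangulations of $\Omega$ with at most $K$ triangles. We always assume that such a triangulation exists. In particular, $\Omega$ has at most $3K$ corners.

Next we assign costs to triangles. Define
$$\omega(\varphi,X)=\min\{\|\varphi-\ell\|_X:\ \ell\text{ affine}\}.$$
If $X$ is a segment or a triangle, let $I_X\varphi$ be the affine interpolant of $\varphi$ at the vertices of $X$. Interpolation reproduces affine functions and does not increase the norm, so
$$\|\varphi-I_X\varphi\|_X\le2\,\omega(\varphi,X).\tag{2.1}$$
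The *cost* of a triangle $t$ with edges $e_1,e_2,e_3$ is
$$c_\varphi(t)=\max\{\tfrac12\|\varphi-I_t\varphi\|_t,\ \omega(\varphi,e_1),\ \omega(\varphi,e_2),\ \omega(\varphi,e_3)\}.$$
The cost $c_\varphi(T)$ of a set of triangles is the largest cost of a member. As a function of $\varphi$, this is a seminorm bounded by $\|\varphi\|$. Hence
$$|c_\varphi(T)-c_\psi(T)|\le\|\varphi-\psi\|.\tag{2.2}$$
Moreover, for every $Z$-triangulation $T$,
$$c_f(T_0)=0,\qquad \|f-f_T\|\le2c_f(T).\tag{2.3}$$

## 3. Polygons and retriangulation

Throughout this section, $h$ is a continuous piecewise linear function on a triangulation $H$ with at most $K$ triangles. Thus $H$ has at most $3K$ vertices and at most $3K$ edges. We assume that $h$ is *generic*, meaning that:

- the interior of its domain contains $\Omega$;
- no vertex of $H$ lies on a line through two points of $Z$;
- no point of $Z$ lies on the line of an edge of $H$.

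Any function in the definition of $E_K$ becomes generic after a slight dilation of its domain and a suitable small translation. This changes it arbitrarily little on $\Omega$.

We define a measure $\mu$ supported on the edges of $H$. On an edge with endpoints $o$ and $o'$, its density with respect to length is
$$\frac1{|x-o|}+\frac1{|x-o'|}.$$
Up to normalization, this is length in the Hilbert metric of the edge.

Let $P\subseteq\Omega$ be a simple polygon with vertices in $Z$. A triangulation of $P$ will use exactly the vertices of $P$. Suppose that $P$ contains no vertex of $H$. The edges of $H$ then meet the interior of $P$ in disjoint open segments, called *chords*. The chords divide $P$ into simple polygons, called *parts*, and each part lies in one triangle of $H$.

We call $P$ *tame* if it contains no vertex of $H$ and no part has chords on all three edges of its triangle. In that case we choose for each part a *pole*: a vertex of its triangle that lies on every edge carrying one of its chords.

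A *fibre* is either a chord, or a component of the intersection of the interior of a part with a line through its pole. Such a line cannot cross a chord of the part. The fibres are therefore open segments with both ends on $\partial P$, and they partition the interior of $P$.

The first lemma adapts the triangulation method of Fournier and Montuno [7], with fibres in place of parallel lines.

**LEMMA 3.1.** *A tame polygon $P$ has a triangulation with the following property. For each diagonal $d$ there is an edge $e$ of $P$ such that every fibre meeting $d$ has an end on $e$.*

*Proof.* Call a fibre a *wall* if one of its ends is a vertex of $P$. By genericity its other end is not a vertex, and no chord is a wall.

Consider a part in the triangle $\tau$, with pole $o$. Choose a line meeting $\tau$ only in $o$. Apply a projective transformation that sends this line to infinity and makes the other lines through $o$ vertical. It preserves segments in $\tau\setminus\{o\}$. The chords of the part become vertical edges of extreme abscissa. The vertices of $P$ in the part receive abscissas that differ from each other and from those of the chords. The walls now give the usual vertical decomposition of the part.

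Transforming back, we see that the walls and chords divide $P$ into convex quadrilaterals. Each has two opposite sides on edges of $P$. We call its other two sides *caps*; a cap may reduce to a point. Each cap either is a closed chord or contains exactly one vertex of $P$.

Two quadrilaterals that share a chord have sides on the same two edges of $P$, so their union is convex. Merge the quadrilaterals along all chords. A chain of merged quadrilaterals advances monotonically along an edge of $P$, so it cannot close up. We obtain convex regions, called *strips*. A strip has two disjoint caps, each containing exactly one vertex of $P$. Its interior is a union of continuously varying fibres, all joining the same two edges of $P$.

The *axis* of a strip is the segment between the two vertices of $P$ in its caps. It is either an edge of $P$ or a diagonal passing through the interior of the strip. Draw all axes and complete them arbitrarily to a triangulation of $P$. The axes that are diagonals have the required property.

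Let $U$ be the interior of $P$ with the axes removed. For $p\in U$ we select an end $q(p)$ of the fibre through $p$. If $p$ is inside a strip, the closure of its fibre meets the axis in exactly one point, and $q(p)$ is the end reached from $p$ by moving away from that point. If $p$ is on a wall, $q(p)$ is the end that is not a vertex.

The axes of both strips adjoining a wall end at the vertex of that wall. Hence $q$ is continuous on $U$. Since $q(p)$ is never a vertex, $q$ maps each connected subset of $U$ into a single edge of $P$. This applies to the relative interior of every remaining diagonal. □

The next proposition is the key to all our upper bounds. Its factor tends to 1 with $\mu(P)$, which allows us to apply it in many successive rounds.

**PROPOSITION 3.2.** *Let $P$ be tame with $\mu(P)\le1$, and suppose that $\omega(h,e)\le D$ for every edge $e$ of $P$. Then $P$ has a triangulation $R$ with*
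$$c_h(R)\le(1+8\mu(P))D.$$

*Proof.* Take the triangulation of Lemma 3.1. We first show that each diagonal $d$ satisfies
$$\omega(h,d)\le(1+8\mu(P))D.\tag{3.1}$$
If $d$ crosses no chord, then $\omega(h,d)=0$. Assume that it crosses at least one.

Let $e$ be the edge associated with $d$. After subtracting an affine function from $h$, we may assume that $|h|\le D$ on $e$. Let $y$ be the signed distance from the line of $e$. No pole lies on this line, so the fibres ending on $e$ are transversal to it. Thus $y$ does not vanish on the relative interior of $d$, and we take it to be positive there.

Let $p_0,p_{s+1}$ be the ends of $d$, and let $d$ cross the chords $\gamma_1,\dots,\gamma_s$ in the points $p_1,\dots,p_s$, in this order. Choose the direction so that
$$0\le y(p_0)\le y(p_1)\le\dots\le y(p_{s+1}).$$
The segment $[p_i,p_{i+1}]$ lies in one part; let $o_i$ be its pole. For $p$ in the relative interior of $d$, let $q(p)\in e$ be the end of its fibre. On $[p_i,p_{i+1}]$ the map $q$ is the central projection from $o_i$. Being bounded, it extends continuously to the ends of $d$.

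For $p\in[p_i,p_{i+1}]$, the points $p$, $q(p)$ and $o_i$ are collinear and lie in one triangle of $H$. Therefore
$$h(p)=h(q(p))+\sigma(p)\,y(p),\qquad \sigma(p)=\frac{h(o_i)-h(q(p))}{y(o_i)}.\tag{3.2}$$
At each of $p_1,\dots,p_s$ the two definitions of $\sigma$ agree, because $y$ is positive there. Since $|h|\le D$ on $e$,
$$|\sigma(p_{i+1})-\sigma(p_i)|\le\frac{2D}{|y(o_i)|}\qquad(0\le i\le s).$$
Consider the affine function $\ell=\sigma(p_{s+1})\,y$. From (3.2) we get, for $0\le j\le s+1$,
$$|h(p_j)-\ell(p_j)|\le D+2D\sum_{i=j}^{s}\frac{y(p_j)}{|y(o_i)|}.\tag{3.3}$$

To estimate the sum, let $o$ be an endpoint of the edge of $H$ containing $\gamma_i$. Let $a<b$ be the distances from $o$ to the ends of $\gamma_i$. Then $\ln(b/a)\le\mu(\gamma_i)\le1$, and so
$$\frac{y(p_i)}{|y(o)|}=\frac{|p_i-q(p_i)|}{|o-q(p_i)|}\le\frac{b-a}{a}\le2\mu(\gamma_i).$$
For a term of (3.3) with $i\ge1$, use this with $o=o_i$ and $y(p_j)\le y(p_i)$. For the term $i=j=0$, use it for $\gamma_1$, with $o=o_0$ and $y(p_0)\le y(p_1)$. Each chord is used at most twice, so the sum is at most $4\mu(P)$. As $h-\ell$ is affine between consecutive points $p_j$, this proves (3.1).

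Finally, a triangle $t$ of the triangulation contains no vertex of $H$. Hence $|h-I_th|$ attains its maximum over $t$ on an edge of $t$. The bound on $c_h(t)$ now follows from (2.1) and (3.1). □

The measure $\mu$ is infinite. The next lemma shows that it becomes small once the contribution of each triangle is truncated. This is the only place where the upper bounds need integer coordinates. Put
$$\Lambda=6+6\ln N,$$
and note that $\Lambda>10$.

**LEMMA 3.3.** *Every $Z$-triangulation $T$ satisfies $\sum_{t\in T}\min\{1,\mu(t)\}\le6K\Lambda$.*

*Proof.* Consider a ray whose line avoids $Z$. Give it the measure $\nu=ds/s$, where $s$ is the distance from its origin. The measure $\mu$ is dominated by a sum of at most $6K$ such measures. By subadditivity of $\min\{1,\cdot\}$, it suffices to prove that $\sum_t\min\{1,\nu(t)\}\le\Lambda$.

The ray meets $\Omega$ in a segment of length at most $\sqrt2N$. The portion with $s\ge1/(2N)$ therefore contributes at most $\ln(1+3N^2)$.

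Let the remaining portion cross edges of $T$ at distances $s_1<\dots<s_r$. If $r\le3$, it meets at most four triangles and contributes at most 4. Suppose that $r\ge4$. Two disjoint segments with ends in $Z$ have distance at least $1/(\sqrt2N)$, so any two of the crossed edges share an endpoint. As there are at least four of them, they all share one endpoint $z$.

Let $u_i$ be the vector from $z$ to the other end of the $i$th edge. The numbers $|\det(u_i,u_j)|$ for $i\ne j$ are integers between 1 and $N^2$. By invariance of the cross ratio,
$$\frac{s_{r-1}-s_2}{s_2}\le\frac{(s_{r-1}-s_2)(s_r-s_1)}{(s_2-s_1)(s_r-s_{r-1})}=\left|\frac{\det(u_2,u_{r-1})\det(u_1,u_r)}{\det(u_1,u_2)\det(u_{r-1},u_r)}\right|\le N^4.$$
Thus $[s_2,s_{r-1}]$ contributes at most $\ln(1+N^4)$, and the four remaining intervals contribute at most 1 each. The total is at most $4+\ln(1+N^4)+\ln(1+3N^2)\le\Lambda$. □

**COROLLARY 3.4.** *Let $0<\delta\le1$. Consider simple polygons with disjoint interiors, each a union of triangles of the same $Z$-triangulation. All but at most $4K+6K\Lambda/\delta$ of them are tame and satisfy $\mu(P)\le\delta$.*

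*Proof.* At most $3K$ of the polygons contain a vertex of $H$. By Lemma 3.3, at most $6K\Lambda/\delta$ have $\mu(P)>\delta$.

Suppose that two polygons both have a part with chords on all three edges of the same triangle $\tau$ of $H$. In each of these parts, join an interior point to the three edges by internally disjoint paths. Do the same from a point outside $\tau$. Contracting a subsegment of each edge gives a plane drawing of $K_{3,3}$, which is impossible. So at most $K$ further polygons fail to be tame. □

## 4. Algorithms for solving SAPX

We study two algorithms:

(i) DECIM: a greedy algorithm that removes stable sets of breakpoints;

(ii) APPR: an algorithm that combines DECIM with dynamic programming.

**A greedy algorithm.** The input to DECIM consists of a $Z$-triangulation, a set $B$ of its vertices that includes all corners, and a continuous *guide function* $\varphi$. The vertices in $B$ are never removed. While the current triangulation has $m>4|B|$ vertices, the algorithm performs the following round.

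1. Among the vertices outside $B$ of degree at most 11, choose a maximal stable set $S$.
2. For $v\in S$, let $P_v$ be the union of the triangles at $v$, regarded as a polygon whose vertices are the neighbors of $v$. Find a triangulation of $P_v$ that minimizes $c_\varphi$, and call its cost $r(v)$.
3. Remove the $\lceil|S|/2\rceil$ vertices of $S$ with the smallest $r(v)$, and fill their polygons with the triangulations found.

The polygons $P_v$ are simple and have disjoint interiors. Their edges are edges of the current triangulation, with one exception: if $v\in\partial\Omega$, its two boundary edges merge into one edge of $P_v$. Each round therefore produces a $Z$-triangulation.

The average degree is less than 6, so more than $m/2$ vertices have degree at most 11. More than $m/4$ of these lie outside $B$. Hence $|S|\ge m/48$, and a round leaves at most $95m/96$ vertices.

**LEMMA 4.1.** *Suppose that a round transforms $T$, with $m$ vertices, into $T'$. If $\delta=672K\Lambda/m\le1$, then*
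$$c_\varphi(T')\le(1+8\delta)\big(c_\varphi(T)+2E_K(\varphi)\big).$$

*Proof.* Let $h$ be generic with at most $K$ triangles, and put $E=\|\varphi-h\|$. Call $v\in S$ *good* if $P_v$ is tame, $\mu(P_v)\le\delta$, and no edge of $H$ meets a merged edge of $P_v$.

An edge of $H$ meets $\partial\Omega$ at most twice, so the last condition excludes at most $6K$ vertices. By Corollary 3.4, the number of vertices of $S$ that are not good is at most
$$10K+6K\Lambda/\delta\le7K\Lambda/\delta=m/96\le|S|/2.$$

Let $v$ be good. By (2.2), each old edge $e$ of $P_v$ has $\omega(h,e)\le c_\varphi(T)+E$. A merged edge has $\omega(h,e)=0$. Proposition 3.2 and (2.2) give
$$r(v)\le(1+8\delta)(c_\varphi(T)+E)+E.$$
At least $\lceil|S|/2\rceil$ vertices are good, so this bound holds for every vertex that is removed. The unchanged triangles have cost at most $c_\varphi(T)$. Taking the infimum over $h$ completes the proof. □

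**THEOREM 4.2.** *Let $0<\varepsilon\le1$ and $M=3\cdot10^6K\Lambda/\varepsilon$. Run DECIM from a $Z$-triangulation $T$, and let $T'$ be the first triangulation with at most $\max\{M,4|B|\}$ vertices. Then*
$$c_\varphi(T')\le(1+\varepsilon)\Big(c_\varphi(T)+266\sum_{i\ge0}E_{2^iK}(\varphi)\Big).$$

*Proof.* Each round before $T'$ is reached starts with $m$ vertices, where $4^iM<m\le4^{i+1}M$ for some $i\ge0$. Since $(95/96)^{133}<1/4$, each $i$ occurs in at most 133 rounds.

In such a round, apply Lemma 4.1 with $2^iK$ in place of $K$. The corresponding $\delta$ is at most $2^{-i}\cdot672K\Lambda/M<1$. The sum of $8\delta$ over all these rounds is at most
$$8\cdot133\cdot2\cdot672\,K\Lambda/M<\varepsilon/2.$$
The product of the factors $1+8\delta$ is therefore at most $e^{\varepsilon/2}\le1+\varepsilon$. The additive terms sum to at most $266\sum_iE_{2^iK}(\varphi)$. □

Taking a free approximation as the guide function gives our main structural result.

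**THEOREM 4.3.** *Let $f$ be as in Section 2, with breakpoints in $\{0,\dots,N\}^2$, and let $0<\varepsilon\le1$. There is a subinterpolant $f_T$ with $O(\varepsilon^{-1}K\log N)$ breakpoints such that*
$$\|f-f_T\|\le(4+\varepsilon)E_K(f).$$

*Proof.* Let $h$ be any function in the definition of $E_K(f)$, and put $E=\|f-h\|$. Run DECIM from $T_0$ with guide $h$, taking $B$ to be the set of corners. Then $|B|\le3K$ and $c_h(T_0)\le E$, and $E_{2^iK}(h)=0$ for all $i$.

Theorem 4.2, applied with $\varepsilon/2$, gives a triangulation $T$ of the stated size with $c_h(T)\le(1+\varepsilon/2)E$. By (2.2) and (2.3),
$$\|f-f_T\|\le2\big(c_h(T)+E\big)\le(4+\varepsilon)E.$$
There are only finitely many $Z$-triangulations, so we may take the infimum over $h$. □

The algorithm also works without any knowledge of $h$ or $K$.

**THEOREM 4.4.** *Let $f$ be as in Section 2. Run DECIM from $T_0$ with guide $f$, taking $B$ to be the set of corners. This requires $O(n^2)$ arithmetic operations. For every $K$, one of the resulting subinterpolants $f_T$ has $O(K\log N)$ breakpoints and satisfies*
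$$\|f-f_T\|\le1064\sum_{i\ge0}E_{2^iK}(f).\tag{4.1}$$

*Proof.* The size bound and (4.1) follow from (2.3) and Theorem 4.2 with $\varepsilon=1$.

The cost of a triangle $t$ can be computed in $O(n)$ operations. Indeed, the interpolation error is found by intersecting $t$ with each triangle of $T_0$. Each value $\omega(f,e)$ is given by a linear program with three variables and $O(n)$ constraints, which is solvable in linear time [10].

Each polygon $P_v$ has a bounded number of triangulations, so a round takes $O(mn)$ operations. The values of $m$ decrease geometrically. □

Since $T_0$ has fewer than $2n$ triangles, the terms of (4.1) vanish when $2^iK\ge2n$. The error is therefore always $O(E_K(f)\log n)$. If $E_K(f)\le aK^{-\alpha}$ for all $K$, where $\alpha>0$, then the error is $O\big(aK^{-\alpha}/(1-2^{-\alpha})\big)$. No smoothness or convexity of $f$ is assumed.

**A constant factor in the error.** The algorithm APPR first computes a guide function, then runs DECIM, and finally optimizes small patches by enumeration. Its first stage follows the dynamic programming approach of Agarwal and Suri [2].

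The last stage uses a theorem of Lipton and Tarjan [9]: given a planar graph with $m$ vertices and an integer $r\ge1$, one can find in polynomial time $O(m/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices each.

**THEOREM 4.5.** *Let $f$ be as in Section 2, with rational values at its breakpoints. Given $k$, one can find in polynomial time a subinterpolant with $O(k\log N)$ breakpoints and error at most $25\,\mathrm{OPT}_k$.*

*Proof.* Let $T^*$ be an optimal triangulation for SAPX, and write $E=\mathrm{OPT}_k$.

*Stage 1: a guide function.* A *rail* is a nonvertical segment between two points of $Z$, or the lower or upper boundary of $\Omega$. We regard rails as graphs of functions. A *cell* is a two-dimensional set
$$\{(x,y):a\le x\le b,\ u(x)\le y\le w(x)\},$$
where $a<b$ are abscissas of points of $Z$ and $u\le w$ are rails defined on $[a,b]$. There are $O(n^6)$ cells. They are convex, and $\Omega$ is one of them.

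We claim that repeated splitting of a cell into two cells can divide $\Omega$ into at most
$$k'=12k(\log_2k+2)+1$$
cells, each contained in a triangle of $T^*$.

To see this, form a binary tree of intervals by repeatedly halving the sorted list of abscissas of the vertices of $T^*$. The tree has at most $\log_2k+2$ levels. Start with $\Omega$ at the root. At an interval $J$, first split the current cells along all edges of $T^*$ that meet their interiors and span $J$. Then split vertically, at the dividing point of $J$, each cell whose interior still meets an edge. Pass the two halves to the children of $J$.

An edge is used for splitting at $J$ only if it spans $J$ but not the parent of $J$. This happens at most twice per level. Charge a vertical split to an edge meeting the interior of the cell. This edge has an endpoint with abscissa strictly inside $J$, and it meets the interior of only one of the cells over $J$. So each edge is charged at most twice per level. Since $T^*$ has at most $3k$ edges, the claim follows.

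For a threshold $\theta$, put $F_\theta(Q)=1$ if $\omega(f,Q)\le\theta$. Otherwise let
$$F_\theta(Q)=\min\{F_\theta(Q')+F_\theta(Q'')\},$$
where the minimum is over all divisions of $Q$ into two cells, and is $\infty$ if there are none. The numbers $\omega(f,Q)$ are computed by linear programming, and $F_\theta$ is evaluated in order of increasing area. Among the numbers $\omega(f,Q)$, choose the smallest $\theta$ with $F_\theta(\Omega)\le k'$. By the claim, $\theta\le E$.

Mark all vertices of the cells in the corresponding partition. There are $O(k\log k)$ of them. Triangulate each cell using all marked points on its boundary, and let $h$ interpolate $f$ on this triangulation. Then $h$ is continuous and has $O(k\log k)$ triangles. By (2.1), $\|f-h\|\le2E$.

*Stage 2: decimation.* Run DECIM from $T_0$ with guide $h$, taking $B$ to be the set of corners. Theorem 4.2 with $\varepsilon=1/100$ gives a $Z$-triangulation $T$ with $O(k\Lambda\log k)$ vertices and $c_h(T)\le2.02E$. Hence $c_f(T)\le4.02E$.

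*Stage 3: small patches.* Put $r=\lceil\sqrt{\log_2n}\,\rceil$. We show how to turn any $Z$-triangulation $T$ with $m$ vertices into a $Z$-triangulation $T'$ with $O(k\Lambda+m/\sqrt r)$ vertices and
$$c_f(T')\le1.01\,c_f(T)+2.01E.\tag{4.2}$$

Apply the theorem of Lipton and Tarjan to the dual graph of $T$. It selects $O(m/\sqrt r)$ triangles, which we call *fixed*. The other triangles form edge-connected *patches* of at most $r$ triangles each. Let $B$ consist of the corners and the vertices of the fixed triangles. Every vertex outside $B$ belongs to exactly one patch.

A *filling* of a patch is a triangulation of it that uses only vertices of $T$, including all points of $B$ in the patch. Distinct patches meet only in points of $B$. An edge shared with a fixed triangle occurs in every filling. Thus any choice of fillings, together with the fixed triangles, is a $Z$-triangulation. A patch has at most $r+2$ vertices, so its fillings can be listed in time $2^{O(r^2)}=n^{O(1)}$.

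A good choice of fillings exists. To see this, imagine running DECIM from $T$ with this set $B$ and the guide $f_{T^*}$, which has at most $2k$ triangles. The fixed triangles are never changed, so every triangulation produced consists of fillings and fixed triangles. Apply Theorem 4.2 with $K=2k$ and $\varepsilon=1/100$. By (2.2), we obtain a triangulation that satisfies (4.2) and has at most
$$m'=\max\{6\cdot10^8k\Lambda,\ 4|B|\}=O(k\Lambda+m/\sqrt r)$$
vertices.

We can find an equally good choice without knowing $T^*$. For each threshold among the costs $c_f$ of the listed fillings, choose in every patch a filling with the fewest vertices among those within the threshold. Take the smallest threshold for which this is possible with at most $m'$ vertices in total. The result satisfies (4.2).

Perform this operation four times. Since $r^2\ge\log_2k$, the final number of vertices is
$$O\big(k\Lambda+k\Lambda(\log k)/r^2\big)=O(k\Lambda).$$
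Starting from $4.02E$, four applications of (4.2) give cost at most $12.35E$. By (2.3), the error is at most $25E$. □

## 5. Worst-case examples

We now show that the size bound in Theorem 4.3 has the right order, even if a larger constant is allowed in the error.

**PROPOSITION 5.1.** *Let $A\ge1$, let $K\ge24A$ be even, and let $N\ge K^2$. There is a function $f$ as in Section 2 such that every subinterpolant with error at most $A\,E_K(f)$ has at least $K\ln N/(192A)$ breakpoints.*

*Proof.* Put $L=K/2$ and
$$Z=\{(0,j),(j,j):\ j=L,\dots,N\},\qquad \varphi(x,y)=Lx/y.$$
Obtain $T_0$ by drawing a diagonal in each quadrilateral between consecutive integer values of $y$. Let $f$ interpolate $\varphi$ on $T_0$.

Suppose that $(x,y)$ has barycentric coordinates $\beta_i$ in a triangle of $T_0$ with vertices $(x_i,y_i)$. Then
$$|f(x,y)-\varphi(x,y)|\le L\sum_i\beta_i\frac{x_i}{y_i}\Big|1-\frac{y_i}{y}\Big|\le\frac Ly\le1.$$

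The lines $x=iy/L$ divide $\Omega$ into $L$ quadrilaterals, and $\varphi$ varies by 1 on each of them. Divide each into two triangles and interpolate $\varphi$. This approximates $\varphi$ within 1, so $E_K(f)\le2$.

Now suppose that $\|f-f_T\|\le2A$. Then $\|\varphi-f_T\|\le3A$. Consider an edge of $T$ from $(0,a)$ to $(b,b)$. At its midpoint, $f_T=L/2$ and $\varphi=Lb/(a+b)$. Hence
$$u:=\frac{|b-a|}{a+b}\le\frac{6A}{L}\le\frac12,\qquad \Big|\ln\frac ba\Big|=\ln\frac{1+u}{1-u}\le4u\le\frac{24A}{L}.$$

Two consecutive vertices $(0,a)$ and $(0,a')$ of $T$ on the line $x=0$ form a triangle with some vertex $(b,b)$. Therefore $|\ln(a'/a)|\le48A/L$. Both $(0,L)$ and $(0,N)$ are vertices of $T$, so the number of vertices is at least
$$\frac{L}{48A}\ln\frac NL\ \ge\ \frac{K\ln N}{192A}.\qquad\square$$

The graph of $\varphi$ contains two families of straight lines. The free approximation follows one family, while the breakpoints force every subinterpolant to follow the other. Letting $N$ grow shows that no size bound depending on $K$ alone is possible in Theorem 4.3.

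## 6. Conclusions

For the maximum norm on a convex domain, with breakpoints in $\{0,\dots,N\}^2$, we have determined the price of using only the original breakpoints. If the error may grow by a factor 5, the worst-case price is a factor of order $\log N$ in size. The deletion of cheap nonadjacent breakpoints, studied for curves in [5], extends to a quadratic algorithm for surfaces with a guarantee at every compression rate. A slower polynomial algorithm comes within a constant factor of the optimal error of SAPX, using $O(\log N)$ times as many breakpoints.

The constants in our analysis are large, and the algorithms have not been tested numerically. Two questions remain open. Proposition 5.1 compares subinterpolants with free approximations, so it does not exclude an algorithm for SAPX that uses only $O(k)$ breakpoints. It would also be valuable to prove corresponding results for the integral norms used in [5].
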